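# A One-Round Proof of the RANDAO Truncation Bounds for Normalized Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpturer, Hope and Weinberg [AHW26] analyze RANDAO manipulation by truncating a Markov decision process (MDP). Their main theorem states that a lower and an upper truncation bracket the optimal reward. For arbitrary reward functions, we show that each of the two inequalities can fail. We give a short proof of both, with the original truncations and payout, for every stake $0<\alpha<1$ and every threshold, provided the rewards satisfy three normalization conditions. The proof compares a single round of the two processes. Every reward model can be normalized by a transformation that adds the same known constant to the average reward of every strategy. Finally, for the four reward models of [AHW26] at the threshold $T=7$ used there, we prove both inequalities with no change to the rewards.

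## 1 Introduction

Ethereum selects block proposers using a random value called RANDAO. A participant who holds the last $t$ slots of an epoch, called the *tail*, can withhold blocks to choose among $2^t$ proposer schedules. The best use of this power is the solution of an MDP $M$ whose state is the tail length [AW24].

Long tails are rare and expensive to sample. To handle general rewards, including maximal extractable value (MEV), [AHW26] therefore redirects every transition to a tail longer than $T$ so that it ends at $T$. A redirected transition pays $0$ in the lower truncation $M^-$ and a large amount $X$ in the upper truncation $M^+$. The main theorem of that paper (Theorem 6) states that

$$\mathsf{OPT}(M^-)\le \mathsf{OPT}(M)\le \mathsf{OPT}(M^+). \tag{$*$}$$

**This paper gives a short proof of $(*)$ for normalized rewards, and shows that every reward model has an equivalent normalized form.** We do not prove $(*)$ for arbitrary unmodified rewards, because that statement is false. We do prove it for the unmodified rewards of the four models in [AHW26], at their threshold $T=7$.

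### 1.1 Overview of Methodology

The argument in [AHW26] works with whole trajectories. It first shows that the policy maximizing the tail stochastically dominates every other policy in time spent above $T$. It then transfers an optimal policy to $M^+$, collapses each excursion above $T$ into one transition, and compares averages taken over different numbers of rounds. Two effects are left out, and each gives a counterexample.

**Example 1 (Landing State).** Let the stake be $\alpha=0.1$ and let $T=7$. Pay $1$ in each round that starts from a tail of exactly $7$, and $0$ otherwise. Redirection sends the adversary to the only profitable state, so the lower truncation overestimates the optimum.

**Example 2 (Entry Reward).** Let $\alpha=0.01$ and $T=7$. Pay $1$ in each round that ends in a nonempty tail, and $0$ otherwise. The payout $X$ covers the rounds spent above $T$, but it also replaces the reward of the transition that enters them. Here the upper truncation underestimates the optimum.

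**Our Approach.** We score each option by its immediate reward plus the value in $M$ of the tail it leads to. If an extra proposed block never hurts, then longer tails have higher value, since they offer more options. Truncation replaces the score of each option above $T$ by a constant. We check that the constant $0$ cannot raise the expected best score in a round, and that the constant $X$ cannot lower it. This needs no dominance lemma over policies and no collapsing of rounds.

### 1.2 Related Work

**RANDAO Manipulation.** The MDP on tail lengths and the analysis of the Tail-Max policy come from [AW24]. The general reward model, both truncations, and the idea of pricing long tails by the duration of a Tail-Max excursion come from [AHW26]. Theirs is the only earlier argument for $(*)$ that we know of. We use their definitions and none of their lemmas.

**Selfish Mining.** Under-paying and over-paying truncations were used for Bitcoin in [SSZ16]. Recently, [Lee26] found counterexamples to the over-paying boundary reward and repaired it using one-step inequalities. Our work is similar in spirit, but concerns a different process.

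**Comparing MDPs.** Bounding the optimal average reward by one application of the Bellman operator goes back to [Odo69, Has71]. Comparing two processes through the relative values of one of them is the method of [vDP88], which our proof follows. Our normalization is potential-based reward shaping [NHR99] together with a constant shift.

### 1.3 Main Contributions

- We prove $(*)$ for normalized rewards, for all $0<\alpha<1$ and $0\le T<32$ (Theorem 5).
- We show that any reward model can be normalized without changing its optimal strategies (Lemma 6), and that either inequality can fail without normalization (Lemma 7).
- For $T=7$, we prove $(*)$ for the four unmodified models of [AHW26], and the upper bound for their versions with tail slashing (Theorem 8).

### 1.4 Roadmap

Section 2 sets up the game. Section 3 defines the truncations and states the guarantees. Section 4 treats the concrete reward models, and Section 5 concludes. The proofs are in the appendix, where Appendix A alone proves the main theorem.

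## 2 Modeling RANDAO

### 2.1 Background

For a finite MDP, let $\mathsf{OPT}$ be the optimal long-run average reward. For a function $v$ on states, let $(Bv)(t)$ be the maximum, over actions at $t$, of the expected immediate reward plus the expected value of $v$ at the next state. We use one textbook result.

**Fact 3** ([Put94, Sections 8.4–8.5]). *Suppose that some state is reached in one step with positive probability from every state under every action. Then $\mathsf{OPT}$ does not depend on the initial state and is attained by a stationary policy. Moreover:*

*(a) there is a function $h$, unique up to an additive constant, with $Bh=h+\mathsf{OPT}$;*

*(b) every function $v$ satisfies $\min_t\,(Bv-v)(t)\le\mathsf{OPT}\le\max_t\,(Bv-v)(t)$.*

### 2.2 RANDAO Game

**Epoch assignments.** Fix $0<\alpha<1$. An epoch $E\in\{0,1\}^{32}$ has independent bits, each equal to $1$ (adversarial) with probability $\alpha$. Its tail $\tau(E)$ is the number of trailing ones. Its non-tail string $N(E)$ consists of the first $32-\tau(E)$ bits.

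**Reward model.** A reward model is a pair of functions $\mathsf{propose},\mathsf{next}:\{0,1\}^*\to\mathbb R$. We write
$$r(P,E)=\mathsf{propose}(P)+\mathsf{next}(N(E)),$$
and let $R_{\max}$ be an upper bound on $r(P,E)$ over all $E$ and all $|P|\le32$.

> **One round of $M$, from tail $t\in\{0,\dots,32\}$.**
> 1. An independent epoch $E_P$ is drawn for each *option* $P\in\{0,1\}^t$. The ones of $P$ mark proposed slots and the zeros mark missed slots.
> 2. The adversary sees all the draws and picks an option $P$.
> 3. The adversary earns $r(P,E_P)$ and moves to tail $\tau(E_P)$.

An action is a rule for step 2. In [AHW26] the rules are greedy with respect to a valuation of tails. This gives the same optimum, since such a rule attains the maximum defining $B$. With positive probability every draw has tail $0$, so Fact 3 applies to $M$ and to the truncations below.

## 3 Truncating the RANDAO Game

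### 3.1 Methodology

Fix $0\le T<32$. Call an option *large* if $\tau(E_P)>T$, and *small* otherwise.

**Tail-Max.** Let $Y_t$ be the longest tail among the $2^t$ draws at state $t$. Let $32=t_0,t_1,t_2,\dots$ be the states visited by the Tail-Max policy, which always picks the longest tail. Define
$$L=\min\{k:t_k\le T\},\qquad \delta=\Pr[L=1]=(1-\alpha^{T+1})^{2^{32}}.$$
Every round ends at a tail of at most $T$ with probability at least $\delta$, so $1\le\mathbb E[L]\le1/\delta$.

**Truncations.** The MDP $M^x$ has states $\{0,\dots,T\}$. It is played like $M$, except that a large option pays $x$ and leads to $T$. As in [AHW26],
$$M^-=M^0,\qquad M^+=M^X,\qquad X=R_{\max}\cdot\mathbb E[L].$$

### 3.2 Reward Guarantees

**Truncation bound.** The first condition below excludes Example 1, and the third excludes Example 2. The second makes $0$ a pessimistic payout.

**Definition 4 (Normalized rewards).** A reward model is *normalized* if

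- **(N1)** $\mathsf{propose}(1P)\ge\mathsf{propose}(P)$ whenever $|P|<32$, where $1P$ is $P$ with a $1$ prepended;
- **(N2)** every transition reward $r(P,E)$ is nonnegative;
- **(N3)** $\mathsf{OPT}(M)\ge\delta R_{\max}$.

Condition (N3) can be checked using any strategy, such as the honest one. For $T\le7$ and $\alpha\ge0.1$ it asks very little, since then $\delta<10^{-18}$.

**Theorem 5.** *Let $0<\alpha<1$ and $0\le T<32$. For every normalized reward model,*
$$\mathsf{OPT}(M^-)\le\mathsf{OPT}(M)\le\mathsf{OPT}(M^+).$$
*The lower bound needs only (N1) and (N2). The upper bound needs only (N1) and (N3).*

**Arbitrary rewards.** Given constants $K$ and $C$, the *$(K,C)$-shift* of a reward model is
$$\mathsf{propose}'(P)=\mathsf{propose}(P)+K|P|,\qquad \mathsf{next}'(N)=\mathsf{next}(N)-K(32-|N|)+C.$$
It charges $K$ for each tail slot when the slot is acquired and refunds it one round later. It also pays $C$ in every round.

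**Lemma 6.** *The $(K,C)$-shift adds exactly $C$ to the average reward of every strategy. For every reward model, $\alpha$ and $T$, there are explicit $K$ and $C$ for which the shifted model is normalized, with $R_{\max}$ taken to be its largest transition reward.*

To bracket the optimum of an arbitrary model, one can therefore shift, truncate, and subtract $C$. The shift changes the truncated MDPs and may increase $R_{\max}$. It cannot be skipped in general.

**Lemma 7.** *Take $R_{\max}=1$. In Example 1, $\mathsf{OPT}(M^-)>\mathsf{OPT}(M)$. In Example 2, $\mathsf{OPT}(M^+)<\mathsf{OPT}(M)$.*

## 4 MEV Models and Results

In three of the models of [AHW26], both reward functions pay $f(k)$ for each maximal run of $k$ ones.

- **Uniform:** $f(k)=k$.
- **Smooth:** $f(k)=k^{3/2}$.
- **Threshold:** $f(k)=k$ for $k<5$, and $f(k)=k+10$ otherwise.

The **per-slot** model is the uniform model, except that $\mathsf{propose}$ also pays $0.4$ for each miss that is followed by a later proposal.

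**Tail slashing** subtracts a nonnegative penalty from $\mathsf{propose}$. The penalty depends only on the positions of the misses, counted from the end of the epoch, and is zero if there are none. Only the upper truncation is used for slashing in [AHW26].

**Theorem 8.** *Let $T=7$ and $0<\alpha<1$. Both inequalities in $(*)$ hold for the unmodified uniform, per-slot, smooth and threshold models. The upper bound also holds with tail slashing. For the uniform and per-slot models, these conclusions remain true with $X=32\,\mathbb E[L]$.*

The last sentence covers the choice $R_{\max}=32$ made in [AHW26]. That number bounds the reward of an epoch, whereas a single transition can pay $63$.

## 5 Conclusion

For normalized rewards, both truncation bounds follow from a comparison within one round. Any other reward model can be normalized first, and the four models of [AHW26] need no adjustment at $T=7$.

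**Future work.** Our results concern the exact optima of the truncated MDPs. We have not revisited the sampling analysis or the numerical tables of [AHW26]. Since Fact 3(b) applies to any valuation, it may also give a direct way to certify the output of their sampling-based solver.

## A Proof of Theorem 5

Write $g=\mathsf{OPT}(M)$ and $R=R_{\max}$. Take $h$ from Fact 3(a) with $h(T)=0$, and give option $P$ the *score* $Z_P=r(P,E_P)+h(\tau(E_P))$. Then

$$g+h(t)=\mathbb E\Big[\max_{P\in\{0,1\}^t}Z_P\Big].\tag{1}$$

Applying the Bellman operator of $M^x$ to $h$ gives the same expectation, with the score of every large option replaced by $x$. By Fact 3(b), it suffices to show that, at each $t\le T$, this replacement does not raise the expectation when $x=0$ and does not lower it when $x=X$.

**Monotonicity.** At state $t+1$, keep only the options $1P$. Their draws have the same joint law as the draws at state $t$, and by (N1) they pay at least as much. So (1) gives $h(t+1)\ge h(t)$. In particular, $h\le0$ up to $T$ and $h\ge0$ above $T$.

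**Lower bound.** By (N2), every large option has $Z_P\ge0$. Replacing its score by $0$ cannot raise the maximum.

**Upper bound.** By monotonicity, at every state $t$,

$$\max_P Z_P\le R+h(Y_t).\tag{2}$$

Fix $t\le T$ and let $m=\mathbb E[h(Y_t)\mid Y_t>T]$. If $Y_t\le T$, the replacement changes nothing. If $Y_t>T$, the new maximum is at least $X$. So by (2) it suffices to prove $R+m\le X$.

Along the Tail-Max chain, put $a_k=\mathbb E[h(t_k)\mathbf 1_{L>k}]$. Equations (1) and (2) give $h(s)\le R-g+\mathbb E[h(Y_s)]$ for every $s$. Since $h(t_L)\le0$, it follows that
$$a_k\le(R-g)\Pr[L>k]+a_{k+1}.$$
Sum over $k\ge1$, using $a_k\to0$, and apply (N3):
$$a_1\le(R-g)(\mathbb E[L]-1)\le(1-\delta)(X-R).$$

Now split the $2^{32}$ draws at $t_0$ into batches of size $2^t$. With probability $1-\delta$, some batch contains a tail above $T$. The longest tail in the first such batch is at most $t_1$, and has the law of $Y_t$ conditioned on $Y_t>T$. Hence $a_1\ge(1-\delta)m$, and so $m\le X-R$. ∎

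## B Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** The shift adds $K(t-t')+C$ to a transition from $t$ to $t'$. The first term telescopes to a bounded total, so every average reward changes by exactly $C$.

Choose $K=\max_{|P|<32}\big(\mathsf{propose}(P)-\mathsf{propose}(1P)\big)$, which gives (N1). Let $a$ and $b$ be the least and greatest transition rewards of the $(K,0)$-shift. Put $R=(b-a)/(1-\delta)$ and $C=\delta R-a$. The least and greatest rewards of the $(K,C)$-shift are then $\delta R$ and $R$. This gives (N2) and (N3). ∎

**Proof of Lemma 7.** *Example 1.* Here $\mathsf{propose}(P)=\mathbf 1[|P|=7]$, $\mathsf{next}=0$ and $\alpha=0.1$. Let $\sigma$ be the stationary distribution of an optimal policy in $M$, and let $S=\sum_t\sigma_t2^t$ be the mean number of options. The chosen tail $t'$ satisfies $2^{t'}-1\le\sum_P(2^{\tau(E_P)}-1)$, and
$$\mathbb E[2^{\tau(E)}-1]=\sum_{k=1}^{32}2^{k-1}\alpha^k\le\tfrac18 .$$
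Stationarity gives $S-1\le S/8$, so $S\le8/7$. A union bound over the options yields
$$\mathsf{OPT}(M)=\sigma_7\le(1-\alpha)\alpha^7S<1.03\cdot10^{-7}.$$

In $M^-$, play Tail-Max. The stationary probability of a nonzero state is at least $0.1$. The chance of moving to state $7$ is $10^{-7}$ from state $0$, and at least $1-(1-10^{-7})^2>1.99\cdot10^{-7}$ from any other state. So state $7$ has stationary probability at least $1.099\cdot10^{-7}$. It pays $1$ unless a large option is drawn, which has probability at most $128\cdot10^{-8}$. Thus $\mathsf{OPT}(M^-)>1.09\cdot10^{-7}$.

*Example 2.* Here $\mathsf{propose}=0$, $\mathsf{next}(N)=\mathbf 1[|N|<32]$ and $\alpha=0.01$. Since $\delta\ge1-2^{32}\cdot10^{-16}$, we have $X\le1/\delta<1.01$.

Take $g$ and $h$ as in Appendix A. Condition (N1) holds, so $h$ is nondecreasing and the longest tail has the best score. Equation (1) becomes
$$g+h(t)=\Pr[Y_t\ge1]+\mathbb E[h(Y_t)].$$
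Both terms on the right are nondecreasing in $t$. For $t\ge8$, therefore,
$$h(t)=h(t)-h(7)\ge0.99^{128}-0.99^{256}>0.19.$$
So large options score more than $1.19$, while small options score at most $1$. Replacing the large scores by $X$ strictly lowers the maximum whenever a large option is drawn. This has positive probability at every state, so Fact 3(b) gives $\mathsf{OPT}(M^+)<g$. ∎

## C Proof of Theorem 8

We keep the notation of Appendix A. Prepending a $1$ lowers none of the four $\mathsf{propose}$ functions and leaves the slashing penalty unchanged, so (N1) holds. Without slashing (N2) also holds, and Theorem 5 gives the lower bound.

For the upper bound, allow slashing. Honest play shows that $g\ge32\alpha$. Set $c=1$ for the uniform and per-slot models, $c=\sqrt{32}$ for the smooth model, and $c=3$ for the threshold model. Then $\mathsf{next}$ pays at most $c$ for each $1$, and $\mathsf{propose}$ pays at most $c$ for each $1$ plus $0.4c$ for each $0$. Since $\mathsf{OPT}(M^x)$ is nondecreasing in $x$, we may take $R_{\max}$ to be the largest transition reward.

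**Case $\alpha\ge0.08$.** We have $\delta\le\exp(-(16\alpha)^8)<10^{-3}$ and $R_{\max}\le64c<400$. So (N3) holds and Theorem 5 applies.

To obtain $X=32\,\mathbb E[L]$ in the uniform and per-slot models, apply Theorem 5 to the $(-1,0)$-shift. This model satisfies (N1), since $\mathsf{propose}(1P)=\mathsf{propose}(P)+1$. Its transition rewards are at most $32$ and its optimum is $g$, so it satisfies (N3). Its truncation with payout $X=32\,\mathbb E[L]$ therefore has optimum at least $g$.

Add $t-t'$ to each transition $t\to t'$ of that truncation, which preserves the optimum. Small options regain their original rewards, and large options pay $X+t-7\le X$. Hence $\mathsf{OPT}(M^X)\ge g$.

**Case $\alpha<0.08$.** Every payout under consideration satisfies $X\ge32c$. Indeed, $\mathsf{propose}(1^{32})=32c$ in three of the models. In the threshold model, $P=1^{32}$ and $E=(111110)^5\,00$ together pay $117\ge32c$.

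Divide all rewards by $c$. As in Appendix A, it suffices to show that $\mathbb E[\max_PZ_P\mid Y_t>7]\le32$ for each $t\le7$.

For a random epoch $E$ with tail $\tau$, let $W=\mathsf{next}(N(E))+h(\tau)$ and $A=\mathbb E[3^W]$. For every $s$,
$$\sum_{P\in\{0,1\}^s}3^{\mathsf{propose}(P)}\le(3+3^{0.4})^s\le5^s.$$
By (1), $g\ge0$ and Jensen's inequality, $3^{h(s)}\le\mathbb E\big[\sum_P3^{Z_P}\big]\le5^sA$.

Given $\tau=s$, the non-tail string has at most $31$ undetermined bits, and they are independent. So $\mathbb E[3^{\mathsf{next}(N(E))}\mid\tau=s]\le1.16^{31}<100$. Also $\Pr[\tau=s\mid\tau>7]\le\alpha^{s-8}$ for $s\ge8$. Therefore
$$\mathbb E[3^W\mid\tau\le7]\le100,\qquad \mathbb E[3^W\mid\tau>7]\le100A\sum_{s\ge8}5^s\alpha^{s-8}\le200\cdot5^8A.$$
It follows that $A\le100+200(5\alpha)^8A\le100+A/6$, so $A\le120$. Both conditional means are thus at most $24000\cdot5^8$.

Now fix $t\le7$ and condition on the set $\mathcal L$ of large options. Each draw is then conditioned only on being small or on being large. Jensen's inequality gives
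$$\mathbb E\big[\max_PZ_P\mid\mathcal L\big]\le\log_3\!\big(5^7\cdot24000\cdot5^8\big)<32.$$
Averaging over the nonempty sets $\mathcal L$ completes the proof. ∎
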